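# SWARM: What Separation and Reachability Buy in Piecewise Stationary Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic tabular Markov decision processes (MDPs) whose rewards and transitions change at unknown times, far more often than the best policy does. Gerogiannis, Huang and Veeravalli obtain dynamic regret of order $\sqrt{N_TT}$ for $N_T$ changes in $T$ episodes. They assume that change-points are separated and that the uniform policy reaches every state. We ask what these two conditions are worth against a comparator that uses only $K$ policies in succession.

If change-points are at least $L$ episodes apart, we show that the minimax regret is
$$\sqrt{KT}+K^{1/3}(T/L)^{2/3}.$$
This holds up to a factor polynomial in the size of the MDP, the inverse reachability constant and $\log T$, once $L$ exceeds such a factor. A fixed policy can therefore be matched at the stationary rate $\sqrt T$ through $T^{3/4}$ evenly spaced changes, and this threshold is sharp. Without reachability, the second term becomes $T/L$. If no policy visits a state with small positive probability, the second term vanishes. Our algorithm never detects a change. It runs in exponential time.

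## 1 Introduction

In reinforcement learning (RL), an agent collects reward in an unknown MDP. In the piecewise stationary (PS) model, this MDP is replaced at $N_T$ unknown episodes out of $T$. Gerogiannis, Huang and Veeravalli [1] give the lower bound $\Omega(\sqrt{SAH^3N_TT})$ for tabular PS-RL. Their algorithm DARLING attains this rate under two conditions. Change-points must be far apart (*separation*), and the uniform policy must visit every state (*reachability*). In their analysis, both conditions serve to make a change detector work.

The rate $\sqrt{N_TT}$ charges for every change of the model. Yet a model can change much more often than the policy one should follow. In bandits such changes are free: Exp3.S competes with any sequence of $K$ arms at rate $\sqrt{KT}$, however the rewards move [3]. In MDPs they are not free. If transitions may change in every episode, competing with even one fixed policy costs a factor exponential in the horizon [4, 5, 6].

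This suggests a question. *When the model changes often and the policy rarely, what are separation and reachability worth?* We show that they determine the minimax rate.

**Table 1.** Regret against $K$ successive policies, with $N_T\approx T/L$ changes. Polynomial factors in $S,A,H,1/p_{\mathrm m},\log T$ are omitted. Bold entries are from this work.

| Reachability | Result | Regret |
|---|---|---|
| None | MASTER [2] | $T/\sqrt L$ |
| | Jin et al. [8], $K=1$ | $\sqrt T+C^P$, where $C^P$ can be $\Theta(T)$ |
| | Schlisselberg et al. [6], $K=1$ | $\sqrt{A^HT}$ |
| | **Upper and lower bound** | $\sqrt{KT}+T/L$ |
| Uniform policy | DARLING [1], under its own separation condition | $T/\sqrt L$ |
| | **Upper and lower bound** | $\sqrt{KT}+K^{1/3}(T/L)^{2/3}$ |
| No rare states | **Upper bound**, matching [3] | $\sqrt{KT}$ |

**Contributions.** We construct a lock that keeps its secret even when the agent visits the same MDP several times. It gives lower bounds for every spacing $L$. We then introduce SWARM (**SW**itching **A**daptation by **R**eplay at **M**ultiple scales), which matches them. For $K=1$ and $L=T^{1/4}$, the guarantee under reachability improves from $T^{7/8}$ to $\sqrt T$. For polylogarithmic $L$, it improves from nearly linear to $T^{2/3}$, and to $\sqrt T$ if transitions are deterministic.

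## 2 Problem Formulation

There are $S$ states, $A$ actions and $H$ steps per episode. Every episode starts from a fixed state $s_1$. An MDP $M$ assigns to each *triple* $x=(s,a,h)$ the law of an *outcome*, which is a reward in $[0,1]$ and a next state. An oblivious adversary fixes $M_1,\dots,M_T$. The agent sees only the outcomes on its own trajectories.

**Value Functions.** Let $\Pi$ be the set of the $A^{SH}$ deterministic Markov policies. We write $V^M(\pi)$ for the value of $\pi$ in $M$, and $V_t=V^{M_t}$. We write $q^\pi(x)$ for the probability that $\pi$ visits $x$.

**Regret.** For $1\le K\le T$, let
$$\mathcal R_K=\max_{u_1,\dots,u_T}\ \sum_{t=1}^TV_t(u_t)-\mathbb E[\text{total reward of the agent}].$$
The maximum is over sequences in $\Pi$ with at most $K$ constant pieces. Thus $\mathcal R_1$ is the static regret. If some sequence of optimal policies has at most $K$ pieces, $\mathcal R_K$ is the dynamic regret of [1]. The notation $\tilde{\mathcal O}$ hides powers of $\log T$.

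**Non-Stationarity Measure.** The environment is *$L$-separated*, for $L\le T$, if consecutive change-points differ by at least $L$. Their locations and the sizes of the changes are arbitrary.

**Assumption 2.1 (uniform reachability).** In each $M_t$, uniformly random actions reach each state at each step $h\ge2$ with probability at least $p_{\mathrm m}$.

**Assumption 2.2 (no rare states).** In each $M_t$, every $q^\pi(x)$ with $\pi\in\Pi$ is either zero or at least $p_{\mathrm m}$.

The first is Assumption 5.1 of [1], without the initial step. The second follows from the condition $P_h^t(s'\mid s,a)\ge p_{\mathrm m}$ of [11], which [1] also discusses. It holds with $p_{\mathrm m}=1$ for deterministic transitions.

### 2.1 Limits of Existing Approaches

Restarting methods [1, 2] relearn each segment and pay $\sqrt L$ for it. The analysis of MASTER is questioned in [1], and we do not use it. MetaCURL [9] treats changes of the comparator separately, but still pays $\sqrt{N_TT}$ for changes of the kernel. The corruption $C^P$ of [8] is the total distance to one fixed kernel, and a single change can make it linear. The bounds of [6, 7] are exponential in the number of steps whose transitions change.

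Reachability lets the agent evaluate all policies by playing uniformly for a short time. Each such probe costs constant regret, so probing alone leads to the rate $T^{2/3}$ of label-efficient prediction [16]. There is a second obstacle. Even a constant estimation bias per change-point adds up to $T/L$, which exceeds our target. This bias has to be cancelled without locating the change-points.

## 3 Performance Bounds under Separation

In the next two theorems $T\ge100KL$, $A=2$, $S=\mathcal O(\log^4T)$ and $H=\mathcal O(\log^2T)$. The optimal policies form a sequence with at most $K$ pieces, so the bounds apply to dynamic regret. They hold even if the change-points are announced.

**Theorem 3.1.** Every algorithm has $\mathcal R_K=\Omega\big(K^{1/3}(T/L)^{2/3}/\log T\big)$ on some $L$-separated environment satisfying Assumption 2.1 with $p_{\mathrm m}=1/(2S)$.

**Theorem 3.2.** Every algorithm has $\mathcal R_K=\Omega\big(T/(L\log T)\big)$ on some $L$-separated environment.

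*Proof Sketch.* A door admits about one visitor per segment to a parity lock. Each layer of the lock has many rooms with independent masks, so a few visitors rarely meet and learn almost nothing. Reachability provides a second entrance at constant cost. With a reward gap $\Delta$, the agent must either pay about $\Delta^{-2}$ times or lose $\Delta$ in each segment. See Appendix B.1.

The classical two-armed lower bound [3], applied to $K$ independent blocks, gives $\Omega(\sqrt{KT})$ under both assumptions. Some separation is also necessary, by a variant of the known locks [4, 5].

**Proposition 3.3.** Let $L=1$, $S=A=2$ and $H=\lceil\log_24T\rceil$. Every algorithm has $\mathcal R_1\ge T/4$ on some environment satisfying both assumptions with $p_{\mathrm m}=1/2$.

## 4 Our Algorithm

SWARM runs exponential weights over $\Pi$. It splits each value into terms of decreasing size, and measures the smaller terms by longer and rarer experiments. Its parameters are a number $\varepsilon>0$, a power of two $\bar m$, and whether probing is used. Let $n_0=\lceil kA/p_{\mathrm m}\rceil$ with probing and $n_0=0$ without, where
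$$k=\lceil4\log_2T\rceil,\quad X=SAH,\quad \beta=2kSH^2,\quad \lambda=16k^2X+n_0,\quad \mu=8k^3\lambda\beta .$$

**What to Estimate.** Suppose each triple carries a list of outcomes. The *$m$-swarm* of $\pi$ consists of $m$ numbered particles starting at $s_1$. At step $h$:

- If a state holds fewer than $k$ live particles, they are *stranded* and stop.
- In every other state $s$, the live particles read the first entries of the list of $(s,\pi_h(s),h)$, one each. They collect those rewards and move to those next states.

The *levels* are $\ell=1,\dots,\log_2\bar m$, with $m_\ell=2^\ell$. Run the $m_\ell$-swarm. Along the same trajectories, also apply the stranding rule to each half of the particles separately. Let $Y_\ell(\pi)$ be the total reward under the first rule minus that under the second, divided by $m_\ell$.

With probing there is one more level $\star$, with $m_\star=\bar m$. It uses a separate *table* holding one outcome per triple. Let every stranded particle of the $\bar m$-swarm finish its episode using this table. Then $Y_\star(\pi)$ is the additional reward, divided by $\bar m$.

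**Where to Sample.** The lists must also serve policies of small weight. A *burst* concentrates step by step on the policies that still lack data. It does so only with the probability that these policies have under the current weights.

> **Algorithm 1: Burst**
>
> **Input:** level $\ell$ with $m=m_\ell$, a distribution $p$ on $\Pi$ with full support, a floor $\gamma\le1$.
>
> 1. Start with empty lists. Draw an *anchor* $\pi^0\sim p$ and set $U_1=\Pi$.
> 2. For stages $j=1,\dots,k$, as long as $\pi^0\in U_j$:
>    - Play $16kXm$ episodes with independent policies from $p(\cdot\mid U_j)$. Append each outcome to the list of its triple.
>    - Let $U_j'$ be the set of $\pi\in U_j$ whose swarm runs out of entries.
>    - Set $U_{j+1}=U_j'$ if $j<k$ and $p(U_j')\ge\gamma$. Otherwise set $U_{j+1}=\emptyset$.
> 3. Play $\pi^0$ until the burst has $\lambda m$ episodes. At level $\star$, the last $n_0$ episodes use uniformly random actions instead. Their first outcome at each triple goes into the table.
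> 4. Let $Y^+(\pi)=Y_\ell(\pi)$ if the data suffice to compute it, and $Y^+(\pi)=\beta/m$ otherwise.
> 5. For each executed stage $j$ and each $\pi\in U_j\setminus U_{j+1}$, return $\hat Y(\pi)=Y^+(\pi)/p(U_j)$. Return zero for all other policies.

**When to Sample.** Episodes are grouped into *rounds* of $W=k(k+1)$. In each round, a fresh uniform cyclic shift assigns the episodes to $W$ *lanes*. Let $b_\ell=4k^2\lambda m_\ell$. A *slot* of level $\ell$ starts in rounds $1,1+b_\ell,1+2b_\ell,\dots$ and lasts $(k+1)b_\ell$ rounds. Slots that would overrun the horizon are omitted. Each level owns $k+1$ lanes, which its slots use in turn. A slot spans $L_0m_\ell$ consecutive episodes, where
$$L_0=4k^3(k+1)^2\lambda .$$
It is *active* with probability $\rho_\ell=1/m_\ell$, except that $\rho_\star=\sqrt\varepsilon$.

**How to Cross a Change-Point.** A burst that meets two MDPs has no useful mean. We cancel its contribution by varying the speed of the burst. Let $\omega_\ell$ be the law of a sum of $k$ independent uniform variables on $\{0,\dots,b_\ell-1\}$, and let
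$$c_d=2(-1)^{d+1}\binom{2k}{k+d}\Big/\binom{2k}{k},\qquad d=1,\dots,k .$$
An active slot starting in round $r_0$ draws $o\sim\omega_\ell$ and a uniform $d\in\{1,\dots,k\}$. It runs a burst with floor $\gamma=\varepsilon/\rho_\ell$, playing the $i$-th episode in its lane in round $r_0+o+(i-1)d^2$. It returns
$$g=\frac{b_\ell}{\rho_\ell}\,k\,c_d\,\hat Y .$$
An inactive slot returns $g=0$.

> **Algorithm 2: SWARM**
>
> **Initialization:** $p$ is uniform on $\Pi$, and $\eta=\varepsilon/\mu$. In each round:
>
> 1. Each slot that starts stores the current $p$ for its burst.
> 2. Each lane plays its scheduled burst episode. If it has none, it plays a fresh policy from $p$ and discards the data.
> 3. For each slot that ends, in a fixed order, update
> $$p\leftarrow(1-2^{-k})\frac{p\,e^{\eta g}}{\langle p,e^{\eta g}\rangle}+\frac{2^{-k}}{|\Pi|}.$$

## 5 Theoretical Analysis

### 5.1 On Evaluating All Policies at Once

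Suppose the lists are infinite and that they and the table hold independent outcomes from $M$. Let $F_m^M(\pi)$ be the expected reward per particle of the $m$-swarm. Let $D_\ell^M(\pi)=\mathbb E\,Y_\ell(\pi)$.

**Lemma 5.1.** For any lists and table, $0\le Y_\ell\le\beta/m_\ell$. Moreover, $\sum_{\ell\ne\star}D_\ell^M=F^M_{\bar m}$ and $D_\star^M=V^M-F^M_{\bar m}$.

**Lemma 5.2.** Run a burst on any fixed sequence of MDPs.

(a) The policy of each episode, other than the $n_0$ probing episodes, has law $p$.

(b) We have $0\le\hat Y\le\beta/(m\gamma)$, $\ \mathbb E\hat Y\le\beta/m$ and $\mathbb E\langle p,\hat Y^2\rangle\le k(\beta/m)^2$.

(c) Suppose all the MDPs equal $M$, and that Assumption 2.1 holds if $\ell=\star$. Then $G^{M,p}:=\mathbb E\hat Y$ satisfies
$$G^{M,p}\ge D_\ell^M,\qquad \langle p,\,G^{M,p}-D_\ell^M\rangle\le\frac\beta m\big(\gamma+2kX2^{-k}\big).$$

### 5.2 On Unknown Change-Points

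**Lemma 5.3.** Let a slot start in round $r_0$ with distribution $p$. Suppose its lane meets a fixed MDP $M^{(r)}$ in round $r$, and that this sequence changes at most once during the slot. Then, for every $\pi$,
$$\Big|\mathbb E\,g(\pi)-b_\ell\sum_r\omega_\ell(r-r_0)\,G^{M^{(r)},p}(\pi)\Big|\le\mu\lambda m_\ell\,2^{-k}.$$

In expectation, a burst thus behaves as if all its episodes were played at one instant.

### 5.3 SWARM's Regret

Call the parameters *admissible* if $\bar mL_0\le L$ and $T^{-2}\le\varepsilon\le1/(32k\bar m)$. With probing, we also require $\bar m\le\varepsilon^{-1/2}$ and Assumption 2.1.

**Proposition 5.4.** With admissible parameters, in every $L$-separated environment,
$$\mathcal R_K\le\tilde{\mathcal O}\Big(\frac{\mu SHK}{\varepsilon}+\beta\varepsilon T\Big)+\mathcal E .$$
With probing, $\mathcal E=\tilde{\mathcal O}(\beta\sqrt\varepsilon\,T/\bar m)$. Without probing, $\mathcal E=T\max_{t,\pi}\big(V_t(\pi)-F_{\bar m}^{M_t}(\pi)\big)$.

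**Theorem 5.5.** Suppose Assumption 2.1 holds and the environment is $L$-separated, with $L\ge L_0=\tilde{\mathcal O}(SAH/p_{\mathrm m})$. Use probing and set $\varepsilon=\min\{(32k)^{-2},\sqrt{K/T},(KL/T)^{2/3}\}$. Let $\bar m$ be the largest power of two not exceeding $\min\{L/L_0,\varepsilon^{-1/2}\}$. Then
$$\mathcal R_K=\tilde{\mathcal O}\Big(\frac{S^3AH^4}{p_{\mathrm m}}\Big[\sqrt{KT}+K^{1/3}(T/L)^{2/3}\Big]\Big).$$

On the instances of Theorem 3.1, both the prefactor and $L_0$ are polylogarithmic in $T$. The dependence on $K$, $T$ and $L$ is therefore optimal up to logarithms. All proofs are in Appendix B.

## 6 Extending to Other Reachability Conditions

Probing serves only the stranded particles. If no state is rare, a swarm of moderate size almost never strands any.

**Theorem 6.1.** Suppose Assumption 2.2 holds. Let $\bar m$ be the smallest power of two that is at least $8k/p_{\mathrm m}$, and do not probe. If $L\ge\bar mL_0=\tilde{\mathcal O}(SAH/p_{\mathrm m})$, then SWARM with $\varepsilon=\min\{1/(32k\bar m),\sqrt{K/T}\}$ has
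$$\mathcal R_K=\tilde{\mathcal O}\big(S^3AH^4\big[\sqrt{KT}+K/p_{\mathrm m}\big]\big).$$

Neither the bound nor the tuning depends on $L$ or $N_T$. In particular, deterministic dynamics may be replaced arbitrarily every $\tilde{\mathcal O}(SAH)$ episodes, and the static regret remains $\mathrm{poly}(S,A,H,\log T)\sqrt T$.

With no assumption, we can ignore the stranded particles. This shows that Theorem 3.2 is tight.

**Theorem 6.2.** In every $L$-separated environment, SWARM without probing, suitably tuned, has $\mathcal R_K=\tilde{\mathcal O}\big(S^3AH^4[\sqrt{KT}+T/L]\big)$.

## 7 Summary and Outlook

Against a fixed policy, the regret with $N$ evenly spaced changes is $\sqrt T+N$ in general. It is $\sqrt T+N^{2/3}$ under the reachability condition of [1], and $\sqrt T$ if no state is rare. Neither separation nor reachability alone gives a sublinear dependence on $N$.

The results have limitations. SWARM stores a weight for every policy, and its polynomial factors are not optimized. It takes $K$ and lower bounds on $L$ and $p_{\mathrm m}$ as inputs, so it is not fully prior-free. We also assume a fixed initial state, whereas [1] allows an oblivious sequence. Adaptation to unknown $L$ and an extension to linear MDPs remain open.

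## Appendix A: Related Work on the Techniques

Encoding parities in changing transitions goes back to [10]. Scrambling state labels underlies the lower bounds of [4, 5] and resembles the randomization of branching programs in [18]. Those lower bounds redraw the MDP in every episode. Our rooms and rare door let the lock survive long segments.

Replaying stored outcomes from one list per state-action pair appears in [13]. Coupling a sample with its two halves, and sampling expensive levels rarely, come from multilevel Monte Carlo [14, 15]. The coefficients $c_d$ perform Richardson extrapolation to stride zero. The update is fixed share [12], and we control delays through the stability of the weights, as in [17]. The exponent $2/3$ reflects the usual cost of paid observations [16], here incurred per segment rather than per episode.

## Appendix B: Theoretical Proofs

### B.1 Proofs of Theorems 3.1 and 3.2 and Proposition 3.3

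Let $N=\lfloor T/(KL)\rfloor\ge100$, and let $k$ be as in Section 4. We construct a random block of $N$ segments of length $L$ with one optimal policy. We show that its average regret is $\Omega(N^{2/3}/k)$ for Theorem 3.1 and $\Omega(N/k)$ for Theorem 3.2. Concatenating $K$ independent blocks and extending the last segment to time $T$ then proves both theorems.

**The instance.** Let $n=k(k+2)$ and $H=n+1$, with actions $0$ and $1$. The states are $s_1$, called *outside*, and all pairs of a room $v\le nk^2$ and a label in $\{0,1\}$. Arithmetic on bits is modulo 2.

Each segment has fresh uniform bits $\phi_i$ and $w_{i,v}$ for $i\le n$, and a target bit $\theta$. Under $\mathbb P_z$, for $z\in\{0,1\}^n$, we set $\theta=\langle\phi,z\rangle$. Under the reference law $\mathbb P_\emptyset$, the bit $\theta$ is fresh and uniform. Fix $\Delta\le1/(8k)$.

- At step 1, action 0 (*knock*) gives reward 1. With probability $1/L$ it leads to a uniform room $v$ with label $w_{1,v}$. Otherwise the agent stays outside.
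- At step 1, action 1 (*pay*) gives reward 0 and leads to a uniform state. For Theorem 3.2, it is instead a copy of action 0.
- From step 2 on, outside is absorbing and gives reward $1/2$ at the last step.
- Step $i+1$ is *layer* $i$. In room $v$ with label $e$, the hidden bit is $y_i=e+w_{i,v}$. Action $a_i$ sets $y_{i+1}=y_i+\phi_ia_i$.
- For $i<n$, the agent moves to a uniform room $v'$ with label $y_{i+1}+w_{i+1,v'}$. At layer $n$ it exits with a Bernoulli reward, of mean $\frac12+\Delta$ if $y_{n+1}=\theta$ and $\frac12-\Delta$ otherwise.

All other rewards are zero. Under uniform actions, every layer before the last preserves the uniform law on states. So the pay action gives Assumption 2.1 with $p_{\mathrm m}=1/(2S)$. Under $\mathbb P_z$, knocking and then playing $z$ is optimal in every episode.

**Step 1: the regret.** Call an episode that enters the rooms a *visitor*. Let $C$ be the number of payments. Let $B_z$ count the segments whose first visitor knocked and played a vector $a\ne z$.

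Each payment costs at least $3/4$. A first visitor sees freshly masked labels, so its vector $a$ is independent of $\phi$. If it knocked and $a\ne z$, it misses the target with probability $1/2$, at a cost of $2\Delta$. Hence the regret under $\mathbb P_z$ is at least
$$\mathbb E_z\big[\tfrac34C+\Delta B_z\big].\tag{1}$$

**Step 2: the information.** For each episode, draw in advance the door coin and the rooms that a knock would use. A layer is *shared* in a segment if two episodes with successful coins have the same room there. A segment is *crowded* if it has more than $k$ successful coins or more than $k$ shared layers.

The first event has probability at most $1/(k+1)!$. Given at most $k$ successes, the layers are shared independently, each with probability at most $1/(2n)$. So a segment is crowded with probability at most $2\cdot2^{-k}$.

Add the variables drawn in advance to the transcript. Also *reveal* $(\phi,w)$ in the transcript at the start of a crowded segment, and otherwise at the segment's first payment. The algorithm does not see these additions. Stop after payment number $C_0$, for an integer $C_0\ge1$.

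Fix a segment and condition on the past. Let $\Lambda$ be the likelihood ratio of $\mathbb P_z$ to $\mathbb P_\emptyset$ for the part up to and including the revelation, or for the whole segment if there is none. This part contains at most $k$ Bernoulli rewards. Given $(\phi,w)$, only these rewards depend on $\theta$. Thus $|\log\Lambda|\le8k\Delta\le1$.

Suppose there is no revelation. Let $\mathcal W$ be the span of the visitors' action vectors and of their truncations before each shared layer. Its dimension is at most $k(k+1)$, so it contains at most a fraction $2^{-k}$ of all vectors $z$.

Average the likelihood of the segment over $w$. The labels then constrain only the differences of $y_i$ between visitors sharing a room in layer $i$. The rewards depend only on the bits $\langle\phi,a\rangle+\theta$. So the averaged likelihood is a function of $\theta$ and of the restriction of $\langle\phi,\cdot\rangle$ to $\mathcal W$. If $z\notin\mathcal W$, then $\langle\phi,z\rangle$ is uniform and independent of that restriction, and so $\Lambda=1$.

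This part of the segment therefore contributes divergence
$$\mathbb E_\emptyset[\Lambda-1-\log\Lambda]\le64k^2\Delta^2\,\mathbb P_\emptyset(\text{revelation, or }z\in\mathcal W).$$
After a revelation, only the Bernoulli rewards have different conditional laws, and each contributes at most $22\Delta^2$. The expected total number of such rewards is at most $(k+1)C_0+2T2^{-k}$. By the chain rule,
$$2^{-n}\sum_z\mathrm{KL}(\mathbb P_\emptyset\|\mathbb P_z)\le64k^2\Delta^2(C_0+3N2^{-k})+22\Delta^2\big((k+1)C_0+2T2^{-k}\big)\le100k^2\Delta^2C_0 .$$
Take $\Delta=1/(40k\sqrt{C_0})$. By Pinsker's inequality, the average total variation distance between the stopped transcripts is below $0.2$.

**Step 3: conclusion.** Suppose $C_0\le N/4$. The event $E_z=\{C\ge C_0\}\cup\{B_z\ge N/4\}$ is determined by the stopped transcript.

Each segment has a successful coin with probability at least $1-1/e$. By Hoeffding's inequality, at least $N/2$ segments have one with probability at least $0.9$. If also $C<C_0$, at least $N/4$ of these segments contain no payment. Under $\mathbb P_\emptyset$, a uniform $z$ is played by some first visitor with probability at most $N2^{-n}$.

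Thus $\mathbb P_\emptyset(E_z)\ge0.8$ on average over $z$, and so $\mathbb P_z(E_z)\ge0.6$ on average. For Theorem 3.1, take $C_0=\lfloor N^{2/3}\rfloor$. Then (1) is on average at least $0.6\min\{3C_0/4,\ \Delta N/4\}=\Omega(N^{2/3}/k)$. For Theorem 3.2 we have $C=0$, and $C_0=1$ gives $\Omega(N/k)$. ∎

**Proof of Proposition 3.3.** Keep only the layers, with $n=H$ and one room. Fix $y_1=0$, the first mask to zero, $\phi_1=1$ and $\Delta=1/2$. Redraw the other bits in every episode, and set $\theta=\langle\phi,z\rangle$ for a uniform $z$. Transitions are deterministic, and uniform actions make each $y_i$ with $i\ge2$ uniform. So both assumptions hold.

Unless $a$ agrees with $z$ in coordinates $2,\dots,n$, the reward is a fair coin independent of the labels, and the regret is $1/2$. Until the first agreement, the observations are independent of $z$. So an agreement occurs with probability at most $2T2^{-n}\le1/2$. ∎

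### B.2 Proof of Lemma 5.1

By induction on $h$, a particle that is live under the half rule is live under the full rule. Each half strands at most $kSH$ particles, and each of them forgoes reward at most $H$. So $0\le Y_\ell\le\beta/m_\ell$. The same count bounds $Y_\star$.

With independent lists, live particles read distinct entries, which are independent of all earlier steps. The swarm thus has the law of $m$ independent trajectories of $\pi$, cut by the stranding rule. Under the half rule, each half is an $(m/2)$-swarm. Hence $D_\ell=F_{m_\ell}-F_{m_\ell/2}$. The sum telescopes, and $F_1=0$.

Finally, stranding at step $h$ depends only on the states up to step $h$. The independent table gives each stranded particle its correct expected remaining reward. So $D_\star=V-F_{\bar m}$. ∎

### B.3 Proof of Lemma 5.2

Consider the *unstopped* burst, which runs stage $j$ whenever $U_j\ne\emptyset$. It is independent of the anchor. The actual burst runs exactly those of its stages for which $\pi^0\in U_j$.

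(a) Given $U_j$, the policy in an episode reserved for stage $j$ has law $p(U_j)\,p(\cdot\mid U_j)+p\,\mathbf 1_{\Pi\setminus U_j}=p$. The remaining non-probing episodes play $\pi^0$.

(b) Each $\pi$ lies in exactly one set $U_j\setminus U_{j+1}$, and then
$$\hat Y(\pi)=Y^+(\pi)\,\mathbf 1\{\pi^0\in U_j\}/p(U_j),\qquad p(U_j)\ge\gamma .$$
Averaging over the anchor gives mean $Y^+(\pi)\le\beta/m$ and second moment at most $(\beta/m)^2/p(U_j)$. So each of the at most $k$ stages contributes at most $(\beta/m)^2$ to $\mathbb E\langle p,\hat Y^2\rangle$.

(c) In a fixed MDP, we may draw the infinite lists and the table in advance and let the episodes reveal their entries in order. Then $Y^+(\pi)\ge Y_\ell(\pi)$, with equality unless data are missing. This gives $G^{M,p}\ge D_\ell^M$. It remains to bound the expected weight of the policies with missing data.

Call $\pi$ *typical* if fewer than $k\max\{1,mq^\pi(x)\}$ of its particles arrive at each triple $x$. This count is dominated by a $\mathrm{Bin}(m,q^\pi(x))$ variable. So $\pi$ is atypical with probability at most $X(e/k)^k\le X2^{-k}$. Let $a$ be the total weight of the atypical policies. A typical policy reads nothing at $x$ if $q^\pi(x)<1/m$, and otherwise reads fewer than $kmq^\pi(x)$ entries.

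In stage $j$, let $\bar q(x)$ be the average of $q^\pi(x)$ under $p(\cdot\mid U_j)$. Call $\pi\in U_j$ *covered* if $q^\pi(x)\le2X\bar q(x)$ for all $x$. Markov's inequality, applied to $\sum_xq^\pi(x)/\bar q(x)$, shows that covered policies carry at least half the weight of $U_j$.

By Chernoff's bound, with probability at least $1-Xe^{-k}$ the stage visits every $x$ with $\bar q(x)\ge1/(2Xm)$ at least $8kXm\bar q(x)$ times. Every covered typical policy then has enough entries, so
$$p(U_j')\le p(U_j)/2+a .$$
Suppose this holds in all stages. The last set $U_j'$ then has weight below $\gamma$, or else $j=k$ and it has weight at most $2^{-k}+2a$.

At level $\star$, Assumption 2.1 shows that the table misses a reachable triple with probability at most $Xe^{-k}$. The expected weight with missing data is therefore at most
$$\gamma+2^{-k}+2X2^{-k}+(k+1)Xe^{-k}\le\gamma+2kX2^{-k}.\qquad∎$$

### B.4 Proof of Lemma 5.3

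Drop the level index and let $n=\lambda m$, so that $b=4k^2n$. The $2k$-th central difference annihilates polynomials of degree below $2k$. Applying it to $d\mapsto f(d^2)$ gives
$$\sum_{d=1}^kc_d\,f(d^2)=f(0)\quad\text{whenever }\deg f<k .\tag{2}$$
Also $|c_d|\le2$.

Fix $0\le i<n$. Let $E$ be translation by $i$ on $\ell_1(\mathbb Z)$, and let $\nabla=E-I$. Newton's formula with remainder reads
$$E^\sigma=\sum_{j<k}\binom\sigma j\nabla^j+\nabla^k\sum_{u=0}^{\sigma-k}\binom{\sigma-1-u}{k-1}E^u .$$
The coefficients in the last sum add up to $\binom\sigma k\le\sigma^k$. Since $\omega$ is a convolution of $k$ uniform laws, $\|\nabla^k\omega\|_1\le(2i/b)^k\le(2k^2)^{-k}$. Take $\sigma=d^2$ and apply (2) to $f(\sigma)=\binom\sigma j$. We obtain
$$\Big\|\sum_dc_dE^{d^2}\omega-\omega\Big\|_1\le2k\cdot k^{2k}(2k^2)^{-k}=2k2^{-k}.\tag{3}$$

Suppose the lane meets $M$ before round $\nu$ and $M'$ from then on. Let $y_i$ be the mean of $\hat Y(\pi)$ when the first $i$ episodes of the burst are in $M$ and the rest are in $M'$. Then $y_0=G^{M',p}(\pi)$ and $y_n=G^{M,p}(\pi)$. By Lemma 5.2(b), $0\le y_i\le\beta/m$. Given $o$ and $d$, the mean of $\hat Y(\pi)$ is
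$$y_0+\sum_{i=1}^n(y_i-y_{i-1})\,\mathbf 1\{r_0+o+(i-1)d^2<\nu\}.$$

Average over $o$ and sum against the $c_d$, which add up to 1. By (3), every indicator turns into the same number $\mathbb P(r_0+o<\nu)$, up to an error $2k2^{-k}$. The sum telescopes, and
$$\Big|\mathbb E\,g(\pi)-b\big[y_0+(y_n-y_0)\,\mathbb P(r_0+o<\nu)\big]\Big|\le bn\frac\beta m\,2k2^{-k}=\mu\lambda m2^{-k}.\qquad∎$$

### B.5 Proof of Proposition 5.4

There are $R=\lfloor T/W\rfloor$ rounds and at most $k$ levels. The leftover episodes cost at most $HW$. Number the slots in the order of their updates. Let $p_i$ be the weights just before update $i$, and $p_{i^-}$ the weights stored by slot $i$. Let $p_{(r)}$ be the weights at the start of round $r$.

Let $\mathcal G_i$ be generated by $g_1,\dots,g_{i-1}$ and all lane shifts, past and future. Slots use disjoint episodes and their own coins, and a slot does not affect the weights before its update. Given $\mathcal G_i$, slot $i$ is therefore a fresh slot run with $p_{i^-}$ on a fixed sequence of MDPs. It spans at most $L$ episodes, so this sequence changes at most once.

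For a given slot we drop the level index. Admissibility gives $\varepsilon\le\rho\le1/m$, $\ T2^{-k}\le\varepsilon$ and $X,\lambda m\le T$. We measure errors in units of
$$\delta=k\mu\varepsilon/\rho .$$
Since $2kb\beta/m=\mu$, Lemma 5.2(b) gives
$$\eta|g_i|\le1,\qquad\mathbb E\big[|g_i(\pi)|\,\big|\,\mathcal G_i\big]\le\mu,\qquad\mathbb E\big[\langle p_{i^-},g_i^2\rangle\,\big|\,\mathcal G_i\big]\le k\mu^2/\rho .\tag{4}$$

**Step 1: stability.** Let $Z_i=\langle p_i,e^{\eta g_i}\rangle$. By Jensen's inequality and $e^x\le1+4x$ on $[0,2]$,
$$p_ie^{\eta g_i}/Z_i\le p_i\big(1+4\eta|g_i|+4\eta\langle p_i,|g_i|\rangle\big).$$
With (4), this gives $\mathbb E[p_{i+1}\mid\mathcal G_i]\le(1+8\varepsilon)p_i+2^{-k}/|\Pi|$ and $\mathbb E\|p_{i+1}-p_i\|_1\le18\varepsilon$.

A slot contains at most $\sum_{\ell'}\big((k+1)m/m_{\ell'}+1\big)\le4km$ updates, and $32km\varepsilon\le1$. So for $i^-\le i'\le i$,
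$$\mathbb E[p_{i'}\mid\mathcal G_{i^-}]\le e\,p_{i^-}+\frac{4ekm2^{-k}}{|\Pi|},\qquad\mathbb E\|p_{i'}-p_{i^-}\|_1\le72km\varepsilon .\tag{5}$$

**Step 2: exponential weights.** Fix a comparator $u$. Let $v_i$ be its policy in the last episode of slot $i$. The sequence $(v_i)$ has at most $K$ pieces. On each piece, the weight of $v_i$ starts at $2^{-k}/|\Pi|$ or more and never exceeds 1. Also $(1-2^{-k})^T\ge1/e$. Using $e^x\le1+x+x^2$ to bound $\log Z_i$, we get
$$\sum_ig_i(v_i)\le\frac{K\log(e2^k|\Pi|)}\eta+\sum_i\big(\langle p_i,g_i\rangle+\eta\langle p_i,g_i^2\rangle\big).\tag{6}$$

**Step 3: the right side of (6).** The function $\mathbb E[g_i^2\mid\mathcal G_i]$ depends only on $p_{i^-}$ and the shifts, so it is $\mathcal G_{i^-}$-measurable. By (4), (5) and $\eta g_i^2\le|g_i|$,
$$\eta\,\mathbb E\langle p_i,g_i^2\rangle\le e\delta+4ekm2^{-k}\mu=\mathcal O(\delta).$$
Conditioning on $\mathcal G_i$ also gives $\mathbb E\langle p_i-p_{i^-},g_i\rangle\le72km\varepsilon\mu=\mathcal O(\delta)$.

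Let $\bar D_{\ell,r}$ be the average of $D_\ell^{M_t}$ over round $r$. Apply Lemmas 5.3 and 5.2(c) to $\langle p_{i^-},g_i\rangle$. Their error terms are $\mathcal O(\delta)$. The shifts during the slot are independent of $p_{i^-}$, so averaging over them replaces the lane's MDP by the round average. By (5), replacing $p_{i^-}$ by $p_{(r)}$ costs another $\mathcal O(\delta)$. Altogether,
$$\mathbb E\big[\langle p_i,g_i\rangle+\eta\langle p_i,g_i^2\rangle\big]\le b\sum_r\omega(r-r_0)\,\mathbb E\langle p_{(r)},\bar D_{\ell,r}\rangle+\mathcal O(\delta).\tag{7}$$

**Step 4: the left side of (6).** Let $\bar D_{\ell,r}(u)$ be the average of $D_\ell^{M_t}(u_t)$ over round $r$. If $u$ is constant during the slot, the same two lemmas give
$$\mathbb E\,g_i(v_i)\ge b\sum_r\omega(r-r_0)\,\bar D_{\ell,r}(u)-\delta .\tag{8}$$
At most $K(k+1)$ slots per level contain a switch of $u$. For these, (8) holds with an additional loss of $\mu$.

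**Step 5: summing.** A draw from $\omega$ is uniform modulo $b$. Summed over the slots of one level, $b\,\omega(r-r_0)$ is therefore at most 1. It equals 1 except in at most $(2k+1)b$ rounds near the two ends. Since $0\le D_\ell\le\beta/m$, these rounds cost $\mathcal O(\mu)$.

A level has at most $R/b$ slots, and $\delta/b=2k^2\beta\varepsilon/(m\rho)$. Let $F_t=\sum_\ell D_\ell^{M_t}$, summed over the levels in use, and let $r(t)$ be the round of episode $t$. Combining (6)–(8) and multiplying by $W$ gives
$$\sum_{t\le RW}\mathbb E\big[F_t(u_t)-\langle p_{(r(t))},F_t\rangle\big]\le\tilde{\mathcal O}\Big(\frac{\mu SHK}\varepsilon+\beta\varepsilon T\sum_\ell\frac1{m_\ell\rho_\ell}\Big).\tag{9}$$
Each ordinary level contributes 1 to the last sum, and level $\star$ contributes $1/(\bar m\sqrt\varepsilon)$.

By Lemma 5.1, $F_t=V_t$ with probing. Without probing, $F_t=F_{\bar m}^{M_t}\le V_t$, so replacing $F_t$ by $V_t$ in (9) costs at most $\mathcal E$.

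**Step 6: the episodes actually played.** Inequality (9) concerns an agent that always draws from the current weights. By Lemma 5.2(a), a non-probing burst episode draws from $p_{i^-}$ instead. The activation and schedule of slot $i$ are independent of $\mathcal G_i$. By (5), the expected loss is at most $\rho\lambda m\cdot H\cdot72km\varepsilon=\mathcal O(\delta)$ per slot, which is absorbed in (9).

The probing episodes cost at most $(T/b_\star)\rho_\star n_0H\le H\sqrt\varepsilon\,T/\bar m$ in total. ∎

### B.6 Proofs of Theorems 5.5, 6.1 and 6.2

**Theorem 5.5.** The parameters are admissible, because $32k\bar m\varepsilon\le32k\sqrt\varepsilon\le1$ and $T\ge L_0\ge32k$. Write $\Psi=\sqrt{KT}+K^{1/3}(T/L)^{2/3}$. Then $K/\varepsilon=\tilde{\mathcal O}(\Psi)$ and $\varepsilon T\le\Psi$. Moreover,
$$\sqrt\varepsilon\,T/\bar m\le2\varepsilon T+2L_0\sqrt\varepsilon\,T/L\le2(1+L_0)\Psi .$$
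Both $\mu SH$ and $\beta L_0$ are $\tilde{\mathcal O}(S^3AH^4/p_{\mathrm m})$. Proposition 5.4 gives the claim. ∎

**Theorem 6.1.** Take $\bar m$ independent trajectories of $\pi$. At each step, each state of positive probability receives at least $8k$ of them in expectation. By Chernoff's bound, all such states receive at least $k$, except with probability $SHe^{-k}$. On that event no particle is stranded. So $V_t-F_{\bar m}^{M_t}\le SH^2e^{-k}$ and $\mathcal E\le SH^2$. Apply Proposition 5.4 with $K/\varepsilon=\tilde{\mathcal O}(\sqrt{KT}+K/p_{\mathrm m})$ and $\mu SH=\tilde{\mathcal O}(S^3AH^4)$. ∎

**Theorem 6.2.** If $L<L_0$, the claim follows from $\mathcal R_K\le HT$. Otherwise let $\varepsilon=\min\{1/(32k),\sqrt{K/T}\}$. Let $\bar m$ be the largest power of two not exceeding $\min\{L/L_0,\,1/(32k\varepsilon)\}$. By Lemma 5.1,
$$\mathcal E\le\beta T/\bar m\le2\beta L_0T/L+64k\beta\varepsilon T .$$
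Proposition 5.4 completes the proof. ∎
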